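# How Many Revisions Make an Update?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman and Halpern showed that, once propositions are time-stamped, Katsuno–Mendelzon update becomes conditioning on a prior over histories. The main thing that then separates it from AGM revision is that the prior is not ranked. We measure this separation by asking how many agents with ranked priors are needed if the beliefs they all share are to agree with update for $n$ steps, over a finite language. If beliefs about the past must agree, the number is bounded when the operator never leaves a choice between two successor states, and exponential in $n$ otherwise. For operators that compare sets of changed atoms in a separable way, including those of Winslett and Forbus, the same dichotomy holds even if only beliefs about the present must agree. For Winslett's operator on $d$ atoms, the growth factor per step is $\binom{d}{\lfloor d/2\rfloor}$, up to a relative error that vanishes exponentially as $d$ grows. Under 2-CNF integrity constraints, boundedly many agents capture that operator's beliefs about the present exactly when no two atoms are logically independent.

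## 1. Introduction

Much of the work on belief change concerns two operations. *Revision* (Alchourrón, Gärdenfors, & Makinson, 1985) treats new information as evidence about which possibility is the true one. *Update* (Katsuno & Mendelzon, 1991) treats it as a sign that the world has moved, and moves each possibility separately.

Friedman and Halpern (1999) brought the two close together. They showed that update is conditioning on a lexicographic prior over runs. They then "statified" the resulting system, replacing each proposition $p$ by propositions saying that $p$ holds at time $t$. The statified system meets all but two of their requirements for revision. One concerns which observations can be made, and is repaired by adding runs. The other is that the prior be *ranked*, that is, totally preordered. They did not consider this a serious difference, since some variants of revision allow partial orders.

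In this paper we ask how large the difference is. Consider a committee of agents who receive the same observations. Each performs AGM revision on time-stamped propositions, using her own ranked prior. The committee believes what all its members believe. For any finite time horizon, some finite committee believes exactly what an updating agent believes. How many members does it need?

One might expect the answer not to depend on the horizon. Update has no memory beyond the current belief set, and it applies the same rule at every step. Moreover, one member for each state of the world is enough to witness everything that the updater currently considers possible. The difficulty is that the priors must be chosen before the observations arrive.

We show that this difficulty is usually decisive. If the committee must reproduce the beliefs of the statified system, its size is exponential in the horizon for every operator that ever leaves a choice between two successor states. One could object that beliefs about the past belong to Friedman and Halpern's representation rather than to update itself. Our main results therefore require agreement only about the *present*, and let the members explain the past as they please. The size is still exponential as soon as the operator admits two independent changes, neither preferred to the other. This gives a complete dichotomy for a class that includes the operators of Winslett (1988) and Forbus (1989).

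For Winslett's operator on $d$ atoms we obtain asymptotically matching bounds. The committee grows by a factor of $(1-o(1))\binom{d}{\lfloor d/2\rfloor}$ per step, where $o(1)$ refers to large $d$. By comparison, the set of *all* histories grows by a factor of $2^d$.

Several earlier results bear on the question. Peppas et al. (1996) construct updates by revising each complete extension of a belief set and intersecting the results. Their construction concerns one step, and the revisions are chosen afresh when it is repeated. Berger, Lehmann, and Schlechta (1999) characterize the operators obtained from a single ranking of histories, which are our committees of size one, and note that these do not validate all the update postulates. Dupin de Saint-Cyr and Lang (2011) study *extrapolation*, which is revision over time-stamped formulas, and distinguish it from update. In choice theory, Aizerman and Malishevski (1981) decompose path-independent choice functions into unions of linear orders, and Edelman and Saks (1988) determine the number of orders needed. Our general upper bound is an instance of that idea. Their lower bound does not apply here: our members may have ties, are tested only on product sets, and need only get the last coordinate right. We know of no earlier lower bound for update that grows with the horizon.

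Section 2 reviews the two operations and defines committees. Section 3 treats beliefs about histories, and Section 4 beliefs about the present. Section 5 gives the growth rate for Winslett's operator. Section 6 considers probabilistic priors, integrity constraints, and intermediate growth. We conclude in Section 7. The longer proofs are in the appendix.

## 2. The Framework

### 2.1 Update

Fix a finite propositional language, and let $W$ be the set of its consistent truth assignments, which we call *states*. We identify a formula or belief set with its set of models. Katsuno and Mendelzon (1991) show that the operators satisfying their postulates U1–U8 are exactly those of the form
$$S\diamond O=\bigcup_{w\in S}\min(O,<_w),$$
where each $<_w$ is a strict partial order on $W$ with $w<_w v$ for all $v\ne w$. We call these *update operators*.

The *width* $\omega$ of $\diamond$ is the largest size of an antichain in any of the orders $<_w$. The operator is *maxichoice* if $\omega=1$, that is, if updating a single state by a consistent formula always yields a single state.

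An *observation sequence* is a sequence $\sigma=(O_0,\dots,O_m)$ of nonempty subsets of $W$. The set $O_0$ plays the role of the initial information. After $\sigma$, the updater considers possible the states in
$$\mathrm{Upd}(\sigma)=O_0\diamond O_1\diamond\cdots\diamond O_m,$$
where we associate to the left. A *trace* of $\sigma$ is a sequence $(h_0,\dots,h_m)$ with $h_0\in O_0$ and $h_t\in\min(O_t,<_{h_{t-1}})$ for $t\ge1$. Thus $\mathrm{Upd}(\sigma)$ is the set of last states of traces.

For concrete operators, we view a state as the set of atoms that it makes true, and write $\triangle$ for symmetric difference. In *Winslett's operator*, $u<_w v$ if $w\triangle u\subsetneq w\triangle v$. In *Forbus's operator*, $u<_w v$ if $|w\triangle u|<|w\triangle v|$. Except in Section 6.2, these operators are taken over all truth assignments.

### 2.2 Revision over Histories

Fix a *horizon* $n$. A *history* is an element of $W^{n+1}$, or equivalently a consistent truth assignment to the atoms stamped with times $0,\dots,n$. For $m\le n$, the time-stamped content of $\sigma=(O_0,\dots,O_m)$ is
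$$[\sigma]=O_0\times\cdots\times O_m\times W^{n-m}.$$
We say that $\sigma$ is *full* if $m=n$.

A *ranking* is a total preorder $\preceq$ on histories, with more plausible histories lower. We write $\prec$ for its strict part. An agent who revises with this prior considers possible the histories in $\min([\sigma],\preceq)$. Her beliefs about the present are given by
$$\mathrm{Now}(\preceq,\sigma)=\{h_m: h\in\min([\sigma],\preceq)\}.$$
This is how beliefs change in Friedman and Halpern's revision systems over the time-stamped language (1999, Section 5 and Appendix A.1). As in those systems, an observation conveys nothing beyond its own truth.

Their prior for update instead prefers $g$ to $h$ if the two first differ at a time $t\ge1$ and $g_t<_{h_{t-1}}h_t$. The undominated histories of $[\sigma]$, for full $\sigma$, are then exactly the traces of $\sigma$.

### 2.3 Committees

A *committee* is a set of rankings. Intersecting belief sets corresponds to taking unions of sets of models, which leads to the following definition.

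**Definition 2.1:** A committee $\mathcal C$ *simulates* $\diamond$ up to time $n$ if
$$\bigcup_{\preceq\in\mathcal C}\mathrm{Now}(\preceq,\sigma)=\mathrm{Upd}(\sigma)$$
for all $\sigma=(O_0,\dots,O_m)$ with $m\le n$. It *strongly simulates* $\diamond$ if, for every full $\sigma$, the set $\bigcup_{\preceq\in\mathcal C}\min([\sigma],\preceq)$ is the set of traces of $\sigma$. The least sizes of such committees are denoted $r(n)$ and $r^*(n)$, respectively. □

Padding a sequence with copies of $W$ extends each of its traces by repeating the last state. Hence strong simulation implies simulation, and $r(n)\le r^*(n)$.

Call a ranking *sound* if $\mathrm{Now}(\preceq,\sigma)\subseteq\mathrm{Upd}(\sigma)$ for all full $\sigma$. Every member of a simulating committee is sound.

**Example 2.2:** An agent keeps track of two lamps, $p$ and $q$, using Winslett's operator. Number the states $0=\emptyset$, $1=\{p\}$, $2=\{p,q\}$, $3=\{q\}$. Suppose that a single ranking simulates her up to time 2.

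Soundness for $(\{2\},\{1\},\{0,1\})$ gives $211\prec210$, and similarly $233\prec230$. After $(\{2\},\{1,3\},\{0,1\})$ the agent considers state 0 possible, so $230\preceq211$. By symmetry, $210\preceq233$. Thus
$$230\preceq211\prec210\preceq233\prec230,$$
which is impossible. So one ranking is not enough. We shall see that no fixed number is enough for all horizons. □

Each lower bound below uses only sequences that begin with one fixed singleton $O_0$. The bounds therefore hold even for a committee designed for that initial state.

## 3. Capturing Beliefs about Histories

We begin with a supply of sound rankings. Choose a linear order on $W$ for time 0. For each time $t\ge1$ and each state $v$, choose a linear extension of $<_v$. Compare two histories at the first time they differ, using the order chosen for that time and their common previous state. We call the resulting linear order a *greedy ranking*. For full $\sigma$, its least element in $[\sigma]$ is found by taking the first available state at each step. This element is a trace, so greedy rankings are sound.

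**Proposition 3.1:** *For every update operator of width $\omega$, we have $r(n)\le r^*(n)\le |W|\,\omega^n$.*

**Proof:** By Dilworth's (1950) theorem, each $(W,<_v)$ is covered by $\omega$ chains $C_{v,1},\dots,C_{v,\omega}$. Given such a chain $c_1<_v c_2<_v\cdots$, list the states $\le_v c_1$, then the remaining states $\le_v c_2$, and so on, and finally all other states. Within each group, respect $<_v$. For the chain $C_{v,j}$, this gives a linear extension $\lambda_{v,j}$ in which each element of the chain is preceded only by states below it.

For each tuple $(w,j_1,\dots,j_n)$, take a greedy ranking that puts $w$ first at time 0 and uses $\lambda_{v,j_t}$ from state $v$ at time $t$. These rankings select only traces. Any trace $h$ is selected by taking $w=h_0$ and choosing $j_t$ so that $h_t\in C_{h_{t-1},j_t}$. □

**Theorem 3.2:** *Let $\diamond$ be an update operator. If $\diamond$ is maxichoice, then $r^*(n)\le|W|$ for all $n$. Otherwise, $r^*(n)\ge2^{\lfloor n/3\rfloor}$ for all $n$.*

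**Proof:** The first claim follows from Proposition 3.1. For the second, let $a$ and $b$ be incomparable under $<_w$. Consider the sequences that consist of $\{w\}$, followed by $\lfloor n/3\rfloor$ blocks, followed by copies of $\{w\}$ up to time $n$. Each block is either
$$(\{a,b\},\{b\},\{w\})\quad\text{or}\quad(\{a,b\},\{a\},\{w\}).$$
For such a sequence $\sigma$, let $h^\sigma$ be the trace that reads $abw$ in blocks of the first kind and $baw$ in blocks of the second kind.

Let $\preceq$ belong to a strongly simulating committee. Suppose that two histories $g$ and $h$ differ only at a time $t\geq 1$, and $g_t=g_{t-1}$. Then $\{g,h\}=[\rho]$ for a sequence $\rho$ whose only trace is $g$, so $g\prec h$.

Now let $\sigma\ne\tau$ be two of our sequences. In each block where they differ, modify $h^\tau$ by changing $baw$ to $bbw$, or $abw$ to $aaw$. The resulting history $g$ lies in $[\sigma]$, and $g\prec h^\tau$ by the previous paragraph. Hence, if $h^\sigma$ is minimal in $[\sigma]$, then $h^\sigma\prec h^\tau$. By symmetry, $h^\tau$ cannot also be minimal in $[\tau]$. Each sequence therefore needs its own member. □

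## 4. Capturing Beliefs about the Present

The proof of Theorem 3.2 says nothing about $r(n)$. Its sequences end with a complete observation, after which all agents agree about the present. To bound $r(n)$, we need early choices that remain visible at the end. The basic tool is the following consequence of soundness.

**Lemma 4.1:** *Let $\preceq$ be sound, let $\sigma=(O_0,\dots,O_n)$, and let $h\in\min([\sigma],\preceq)$. Then $h_n\in\{h_t\}\diamond O_{t+1}\diamond\cdots\diamond O_n$ for every $t\le n$.*

**Proof:** Replace $O_t$ by $\{h_t\}$ to obtain $\sigma'$. Since $h\in[\sigma']\subseteq[\sigma]$, the history $h$ is minimal in $[\sigma']$. Thus $h_n\in\mathrm{Upd}(\sigma')=\{h_t\}\diamond O_{t+1}\diamond\cdots\diamond O_n$. □

Fix a *target* state $z$. For full $\sigma$, let
$$X_t=\{v\in W: z\in\{v\}\diamond O_{t+1}\diamond\cdots\diamond O_n\},\qquad \mathrm{Live}(\sigma)=\prod_{t=0}^n(O_t\cap X_t).$$
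By Lemma 4.1, in a sound ranking every minimal history of $[\sigma]$ that ends in $z$ belongs to $\mathrm{Live}(\sigma)$. A family $\mathcal F$ of full sequences is *separating* if it satisfies the following conditions for some target $z$.

> **SEP1** $z\in\mathrm{Upd}(\sigma)$ for all $\sigma\in\mathcal F$.
>
> **SEP2** $\mathrm{Live}(\sigma)\subseteq[\tau]$ for all $\sigma,\tau\in\mathcal F$.
>
> **SEP3** $\mathrm{Live}(\sigma)\cap\mathrm{Live}(\tau)=\emptyset$ for distinct $\sigma,\tau\in\mathcal F$.

Intuitively, each sequence needs a different explanation of how $z$ was reached, yet no sequence contradicts the explanations needed by the others. Such families play the part of fooling sets in communication complexity (Kushilevitz & Nisan, 1997).

**Lemma 4.2:** *If $\mathcal F$ is separating, then $r(n)\ge|\mathcal F|$.*

**Proof:** By SEP1, for each $\sigma\in\mathcal F$ a simulating committee has a member with $z\in\mathrm{Now}(\preceq,\sigma)$. Suppose that one member does this for distinct $\sigma$ and $\tau$. Let $h$ and $g$ be minimal histories of $[\sigma]$ and $[\tau]$, respectively, that end in $z$. Then $h\in\mathrm{Live}(\sigma)$ and $g\in\mathrm{Live}(\tau)$.

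By SEP2, $g\in[\sigma]$, so $h\preceq g$. Also $h\in[\tau]$, so $h$ is minimal in $[\tau]$. Hence $h\in\mathrm{Live}(\tau)$, contradicting SEP3. □

A *square* consists of four distinct states, numbered modulo 4, such that for every $i$ the states $i-1$ and $i+1$ are incomparable under $<_i$ and both lie below $i+2$. The states of Example 2.2 form a square.

**Theorem 4.3:** *If an update operator has a square, then for every $n$ it has a separating family of size $2^{\lfloor n/6\rfloor}$. In particular, $r(n)\ge2^{\lfloor n/6\rfloor}$.*

| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| **Block A** | {2,3} | {1,3} | {0,1} | {0,2,3} | {0,3} | {0,2} |
| dead state | 3 | 3 | 0 | 0 | 0 | 0 |
| a trace from 2 | 2 | 1 | 1 | 2 | 3 | 2 |
| **Block B** | {1,2} | {1,3} | {0,1} | {1,2,3} | {0,3} | {0,2} |
| dead state | 1 | 1 | 1 | 1 | 0 | 0 |
| a trace from 2 | 2 | 3 | 0 | 3 | 3 | 2 |

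*Table 1: Two blocks of observations on a square.*

**Proof:** Let $\mathcal F$ consist of the sequences that start with $\{2\}$, continue with $\lfloor n/6\rfloor$ blocks from Table 1, and are filled up to time $n$ with copies of $\{0,2\}$. The target is 2. Each block has a trace from 2 back to 2, shown in the table, so SEP1 holds.

Starting from state 0, each block has exactly one trace, namely its row of dead states, and that trace returns to 0. Call 0 dead in the final copies of $\{0,2\}$ as well. Every dead state then leads only to the final state 0. So no history in $\mathrm{Live}(\sigma)$ passes through a dead state of $\sigma$.

Removing the dead state from an observation of either block leaves a subset of the corresponding observation of both blocks. This gives SEP2. At step 2, what is left is $\{1\}$ in block A and $\{3\}$ in block B. This gives SEP3. □

A finite committee of ranked priors on infinite runs would induce a committee of at most the same size at each horizon. Thus no finite committee agrees with the agent of Example 2.2 forever.

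The standard operators compare states by comparing the sets of atoms that change. Let $\Phi$ be a finite set of atoms, and let $\lhd$ be a strict partial order on its subsets satisfying two conditions.

> **CS1** $\emptyset\lhd T$ for all $T\ne\emptyset$.
>
> **CS2** If $S\lhd T$ and $U$ is disjoint from $S\cup T$, then $S\cup U\lhd T\cup U$.

CS2 is a separability condition: adding the same changes to both sides preserves a preference. The associated *change-set operator* on $W=2^\Phi$ has $u<_w v$ if and only if $w\triangle u\lhd w\triangle v$. Winslett's and Forbus's operators are of this form. So are those that compare sums of positive weights, and those that compare priority levels of atoms lexicographically, by inclusion or cardinality within each level.

**Theorem 4.4:** *Let $\diamond$ be a change-set operator. If $\diamond$ is maxichoice, then $r(n)\le|W|$ for all $n$. Otherwise, $r(n)\ge2^{\lfloor n/6\rfloor}$ for all $n$.*

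**Proof:** The first claim follows from Proposition 3.1. If $\diamond$ is not maxichoice, then there are distinct sets $S_0$ and $T_0$ that are incomparable under $\lhd$. The sets $S=S_0\setminus T_0$ and $T=T_0\setminus S_0$ are distinct, incomparable by CS2, and hence nonempty by CS1. By CS1 and CS2, both lie below $S\cup T$. So $\emptyset,S,S\cup T,T$ is a square, and Theorem 4.3 applies. □

For example, a weighted version of Forbus's operator has committees of bounded size if and only if no two sets of atoms have the same total weight.

**Corollary 4.5:** *For Winslett's and Forbus's operators on $d\ge2$ atoms,*
$$2^{\lfloor d/2\rfloor\lfloor n/6\rfloor}\le r(n)\le2^{d(n+1)}.$$

**Proof:** Divide the atoms into pairs, and let every observation say that the leftover atom, if any, is false. Run a sequence from Theorem 4.3 independently on each pair. For both operators, the update by a product observation is the product of the updates on the pairs. Hence the sets $X_t$ are products too, and SEP1–SEP3 carry over. The upper bound follows from Proposition 3.1. □

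## 5. The Growth Rate for Winslett's Operator

By Sperner's (1928) theorem, Winslett's operator on $d$ atoms has width $\omega_d=\binom{d}{\lfloor d/2\rfloor}$. The committee of Proposition 3.1 seems wasteful, since it provides a member for every sequence of choices and reproduces beliefs about the entire past. Nevertheless, for large $d$ its growth factor is essentially optimal, even for beliefs about the present.

**Theorem 5.1:** *Let $\varepsilon_d=8(d+1)^5(7/8)^d$, and let $d\ge2$ be large enough that $(d+2)\varepsilon_d\le1$. For Winslett's operator on $d$ atoms and all $n\ge1$,*
$$\bigl((1-\varepsilon_d)\,\omega_d\bigr)^n\;\le\; r(n)\;\le\; r^*(n)\;\le\;2^d\,\omega_d^{\,n}.$$

**Proof:** We give the plan here and the details in Appendix A.1. First, every sound ranking must find a history more plausible once some of its atoms are *frozen*, that is, held constant from some time on. Next, consider histories that flip $\lfloor d/2\rfloor$ atoms at each step. To each such history that is sufficiently generic, we attach an observation sequence for which it is the only live history. The observations are weak enough to admit a frozen version of every other generic history with the same initial state. It follows that no member can select two of these histories. Finally, we show that genericity costs a factor of at most $1-\varepsilon_d$ per step. □

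There are $2^{dn}$ histories with a given initial state, and $\omega_d\ge2^d/(d+1)$. So the committee's size is at least the number of these histories raised to the power $1-O((\log d)/d)$. We have not optimized $\varepsilon_d$, and the hypothesis requires a few hundred atoms. Corollary 4.5 gives a weaker bound for all $d\ge2$.

## 6. Extensions

### 6.1 Probabilities

A Bayesian agent can spread her belief over explanations that are not exactly tied. One might hope that this lets a few Bayesian agents approximate update. It saves at most a constant factor in the bound of Theorem 4.3.

**Theorem 6.1:** *Let $\diamond$ be an update operator with a square, and let $0\le\alpha<\beta\le1$. Let $P_1,\dots,P_k$ be probability measures on $W^{n+1}$ with full support. Suppose that, for every full $\sigma$ and state $v$,*

- *if $v\notin\mathrm{Upd}(\sigma)$, then $P_i(h_n=v\mid[\sigma])\le\alpha$ for all $i$;*
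- *if $v\in\mathrm{Upd}(\sigma)$, then $P_i(h_n=v\mid[\sigma])\ge\beta$ for some $i$.*

*Then $k\ge(\beta-\alpha)2^{\lfloor n/6\rfloor}$.*

**Proof:** Let $\mathcal F$ be the family of Theorem 4.3, with target $z$, and let $G=\bigcup_{\sigma\in\mathcal F}\mathrm{Live}(\sigma)$. Fix $\sigma\in\mathcal F$. Partition $[\sigma]\setminus\mathrm{Live}(\sigma)$ according to the shortest prefix $(h_0,\dots,h_t)$ with $h_t\notin X_t$. Each cell has the form $[\rho]$, where $\rho=(\{h_0\},\dots,\{h_t\},O_{t+1},\dots,O_n)$ and $z\notin\mathrm{Upd}(\rho)$. Therefore
$$P_i(h_n=z\mid[\sigma])\le\alpha+P_i(\mathrm{Live}(\sigma)\mid[\sigma])\le\alpha+\frac{P_i(\mathrm{Live}(\sigma))}{P_i(G)},$$
where the last step uses SEP2. By SEP3, the fractions on the right sum to 1 over $\sigma\in\mathcal F$. So each $P_i$ reaches $\beta$ for at most $1/(\beta-\alpha)$ sequences, whereas by SEP1 every sequence needs some $P_i$ that does. □

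### 6.2 Integrity Constraints

In applications, some truth assignments are ruled out by the domain. Winslett's operator is then used with $W$ restricted to the models of the constraints. Call two atoms *logically independent* if all four combinations of their truth values occur in $W$.

**Theorem 6.2:** *Let $W$ be the set of models of a satisfiable 2-CNF formula on $d$ atoms, and let $\diamond$ be Winslett's operator on $W$. If no two atoms are logically independent, then $r(n)\le(d+1)!$ for all $n$. Otherwise, $r(n)\ge2^{\lfloor n/6\rfloor}$ for all $n$.*

**Proof:** Two independent atoms yield a square. Without them, $W$ lies on a tree and the sets $X_t$ are nested, so a member need only guess the order in which states drop out. Appendix A.2 has the full argument. □

Suppose, for instance, that the lamps of Example 2.2 cannot both be on. Then six agents capture the updater's beliefs about the present at every horizon. By Theorem 3.2, her beliefs about the past still require exponentially many.

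### 6.3 Intermediate Growth

Unlike Theorem 3.2, the dichotomies for $r(n)$ do not extend to all update operators.

**Proposition 6.3:** *There is an update operator on four states such that $\lfloor n/4\rfloor+1\le r(n)\le(n+2)^3$ for all $n$.*

**Proof:** The operator is constructed and analyzed in Appendix A.2. □

## 7. Conclusion

Time-stamping turns update into conditioning, but for the standard operators it leaves update exponentially far from AGM revision, as measured by the size of a committee. This is not a feature of the lexicographic prior, since the bounds on $r(n)$ assume nothing about the members beyond their beliefs about the present. Friedman and Halpern's reduction of update to revision thus depends essentially on allowing unranked priors.

It also matters that observations carry no extra information. If a prior may depend on which observations are made, then one ranking suffices: rank a run by the number of steps at which it fails to be a trace of its own observations. A single prior can therefore be ranked, or it can treat observations as uninformative. The exponential cost comes from requiring both.

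We have not characterized the operators with bounded $r(n)$ in general, nor found the exact growth factor for Forbus's operator. We also do not know whether a committee that decides by vote, rather than by unanimity, can be much smaller. Its members would not have to be sound, so Lemma 4.1 would no longer apply.

## Appendix A. Proofs

### A.1 Proofs for Section 5

Throughout this section, $\diamond$ is Winslett's operator on $d\ge2$ atoms and $k=\lfloor d/2\rfloor$. For states $u$ and $v$, let
$$I(u,v)=\{y: u\cap v\subseteq y\subseteq u\cup v\}.$$
Then $y<_u v$ if and only if $y\in I(u,v)\setminus\{v\}$.

A history $g$ is a *freezing* of $h$ if, for each atom, there is a time $t\le n$ such that the atom has the same values in $g$ and $h$ up to time $t$, and is constant in $g$ from time $t$ on.

**Lemma A.1:** *If $\preceq$ is sound and $g\ne h$ is a freezing of $h$, then $g\prec h$.*

**Proof:** A freezing is obtained by repeatedly cancelling the last change of some atom. By transitivity, it suffices to treat one cancellation. So suppose that atom $x$ last changes in $h$ at time $s\ge1$, and that $g$ differs from $h$ exactly in the value of $x$ at times $s,\dots,n$.

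Let $\sigma$ have $O_t=\{g_t,h_t\}$ for all $t$. For $t\ge s$, the two states of $O_t$ differ only in $x$, and an update selects the one that leaves $x$ unchanged. Hence $\mathrm{Upd}(\sigma)=\{g_n\}$, while
$$\{h_t\}\diamond O_{t+1}\diamond\cdots\diamond O_n=\{h_n\}\quad\text{for }t\ge s.$$
A minimal history of $[\sigma]$ ends in $g_n$ by soundness. By Lemma 4.1, it cannot pass through $h_t$ at any time $t\ge s$. So $g$ is the only minimal history, and $g\prec h$. □

We now say which histories are generic. It is convenient to continue them for two extra steps. For a sequence of states $a=(a_0,\dots,a_{n+2})$, write $\hat a=(a_0,\dots,a_n)$ and $c_u=a_{u-1}\cap a_u$. The sequence is *admissible* if the following conditions hold whenever all indices involved lie in $\{0,\dots,n+2\}$.

> **ADM1** $|a_t\triangle a_{t+1}|=k$.
>
> **ADM2** $|c_u\setminus a_t|\ge2$ for $t+2\le u\le t+d+2$.
>
> **ADM3** $a_{t+1}\cap\cdots\cap a_{t+d}=\emptyset$.

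For admissible $a$, define $\sigma_a$ by $O_0=\{a_0\}$ and, for $1\le t\le n$, by $O_t=\{a_t\}\cup L_t$, where
$$L_t=\{v: v\notin I(a_{t-1},a_t),\ \ c_{t+1}\not\subseteq v,\ \ c_{t+2}\not\subseteq v\}.$$

**Lemma A.2:** *If $a$ is admissible, then $a_n\in\mathrm{Upd}(\sigma_a)$. Moreover, with target $a_n$, we have $\mathrm{Live}(\sigma_a)=\{\hat a\}$.*

**Proof:** Since $O_t\cap I(a_{t-1},a_t)=\{a_t\}$, the history $\hat a$ is a trace of $\sigma_a$. This gives the first claim, and shows that $\hat a\in\mathrm{Live}(\sigma_a)$.

Let $1\le t<n$ and $v\in L_t$, and put $y=v\cap a_{t+1}$. As $y\subseteq v$, it contains neither $c_{t+1}$ nor $c_{t+2}$. The first of these facts implies $y\notin I(a_t,a_{t+1})$. As $y\subseteq a_{t+1}$, ADM2 shows that $y$ does not contain $c_{t+3}$. Thus $y\in L_{t+1}$.

Now $y\in I(v,a_{t+1})$ and $y\ne a_{t+1}$, so $y<_v a_{t+1}$. Hence $\{v\}\diamond O_{t+1}\subseteq L_{t+1}$. By induction, a state of $L_t$ leads only to final states in $L_n$, and $a_n\notin L_n$. So $O_t\cap X_t=\{a_t\}$ for all $t$. □

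**Lemma A.3:** *If $a$ and $b$ are admissible, $a_0=b_0$, and $\hat a\ne\hat b$, then $[\sigma_a]$ contains a freezing of $\hat b$ other than $\hat b$.*

**Proof:** The sets $c_u$ and $L_s$ below are those of $a$. Let $t$ be the first time at which $a$ and $b$ differ, so $1\le t\le n$. Put $w=a_{t-1}=b_{t-1}$. The sets $w\triangle a_t$ and $w\triangle b_t$ are distinct and have the same size, so there is an atom
$$x\in(w\triangle b_t)\setminus(w\triangle a_t).$$
Define $g_s=b_s$ for $s<t$, and
$$g_s=(w\cup\{x\})\cap b_t\cap\cdots\cap b_s\quad\text{for }t\le s\le n.$$

An atom outside $w\cup\{x\}$ is false in $b_{t-1}$ and stays false in $g$. Any other atom follows $b$ until the first time $s\ge t$, if any, at which it is false, and then stays false. So $g$ is a freezing of $\hat b$. By ADM2 for $b$, the set $b_t\cap b_{t+1}$ has at least two atoms outside $w$. Hence $g_t\ne b_t$.

It remains to show that $g\in[\sigma_a]$. For $s<t$ we have $g_s=a_s$. For $t\le s\le n$, we claim that
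$$c_u\not\subseteq g_s\quad\text{whenever }u\in\{s,s+1,s+2\}\text{ and }u>t.\tag{1}$$
If $s\ge t+d$, then $g_s=\emptyset$ by ADM3 for $b$, while $c_u\ne\emptyset$ by ADM2 for $a$. If $s<t+d$, then $t+1\le u\le t+d+1$. In that case, ADM2 for $a$ at time $t-1$ gives $|c_u\setminus w|\ge2$, while $g_s\subseteq w\cup\{x\}$. This proves (1).

For $s>t$, (1) gives all three conditions for $g_s\in L_s$, since every state in $I(a_{s-1},a_s)$ contains $c_s$. For $s=t$, it gives the last two. The first holds because $g_t$ agrees with $b_t$ on $x$, and so differs there from both $w$ and $a_t$. □

The next count uses the inductive argument behind the local lemma of Erdős and Lovász (1975).

**Lemma A.4:** *If $(d+2)\varepsilon_d\le1$ and $n\ge1$, then for some initial state there are at least $((1-\varepsilon_d)\omega_d)^n$ distinct histories $\hat a$ that start there and have $a$ admissible.*

**Proof:** Choose $a_0$ uniformly. Obtain each later state by flipping an independent, uniformly chosen set of $k$ atoms. Then ADM1 holds. Given any values of the earlier states, each state takes any particular value with probability at most $1/\omega_d\le(d+1)2^{-d}$.

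For $0\le t\le n$, let $E_t$ be the event that ADM2 or ADM3 fails for this value of $t$. These conditions are vacuous for larger $t$. The event $E_t$ depends only on states up to time $t+d+2$. We first bound its probability given any values of $a_0,\dots,a_{t-1}$.

For each $u$ in ADM2, the times $t$, $u-1$, and $u$ are distinct. So the triple $(a_t,a_{u-1},a_u)$ takes any particular value with probability at most $(d+1)^3 8^{-d}$. It violates ADM2 if at most one atom has the pattern (false, true, true). There are $7^d+d\,7^{d-1}\le(d+1)7^d$ such triples, and at most $d+1$ values of $u$. Thus ADM2 fails at $t$ with probability at most $(d+1)^5(7/8)^d$.

If ADM3 fails at $t$, then some atom is left unflipped at each of the steps $t+2,\dots,t+d$. Since $k/d\ge1/3$, this has probability at most $d(2/3)^{d-1}\le(d+1)^5(7/8)^d$. Putting $p=\varepsilon_d/4$, we obtain
$$\Pr(E_t\mid a_0,\dots,a_{t-1})\le p.\tag{2}$$

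Let $N_t$ be the event that none of $E_0,\dots,E_{t-1}$ occurs. We show by induction that $\Pr(E_t\mid N_t)\le2p$. Let $j=\max(0,t-d-2)$. The event $N_j$ is determined by the states before time $t$, so $\Pr(E_t\mid N_j)\le p$ by (2). By the induction hypothesis,
$$\Pr(N_t\mid N_j)\ge(1-2p)^{d+2}\ge1-2p(d+2)\ge\tfrac12 .$$
Hence $\Pr(E_t\mid N_t)\le\Pr(E_t\mid N_j)/\Pr(N_t\mid N_j)\le2p$.

The sequence is therefore admissible with probability at least
$$(1-2p)^{n+1}\ge(1-2p)^{2n}\ge(1-\varepsilon_d)^n.$$
The same bound holds conditional on some value of $a_0$. That value begins at least $(1-\varepsilon_d)^n\omega_d^{\,n+2}$ admissible sequences, and at most $\omega_d^{\,2}$ of them share any given $\hat a$. □

**Proof of Theorem 5.1:** The upper bounds are Proposition 3.1. For the lower bound, take the histories provided by Lemma A.4, and fix an admissible extension $a$ of each.

By Lemma A.2, a simulating committee has a member $\preceq$ with $a_n\in\mathrm{Now}(\preceq,\sigma_a)$. By Lemmas 4.1 and A.2, the history $\hat a$ is minimal in $[\sigma_a]$ for this member. Let $\hat b$ be any other of the chosen histories. Lemma A.3 gives a freezing $g\neq\hat b$ of $\hat b$ in $[\sigma_a]$, and Lemma A.1 gives
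$$\hat a\preceq g\prec\hat b.$$
So this member ranks $\hat a$ strictly below all the other chosen histories. Distinct histories therefore require distinct members. □

### A.2 Proofs for Section 6

Both upper bounds use greedy rankings. These select only traces, and shorter sequences can be padded with copies of $W$. It thus suffices to show that, for each full $\sigma$ and each target $z\in\mathrm{Upd}(\sigma)$, some member selects a history $h$ with $h_t\in X_t$ for all $t$. Note that $X_n=\{z\}$, and that $O_t\cap X_t\ne\emptyset$ for all $t$ because some trace ends in $z$.

The *path operator* of a finite tree has the vertices as states, with $u<_w v$ if $u\ne v$ and $u$ lies on the path from $w$ to $v$.

**Lemma A.5:** *The path operator of a tree with $N$ vertices has $r(n)\le N!$ for all $n$.*

**Proof:** The committee has one member for each enumeration $\lambda$ of the vertices whose initial segments are all connected. Let $z$ be the first vertex of $\lambda$. At time 0 the member uses $\lambda$. From state $v$, it lists the path from $v$ to $z$ in order, followed by the other vertices in the order $\lambda$.

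This list extends $<_v$. Indeed, the path from $v$ to any vertex first follows the path to $z$ and then moves away from $z$. Along any path moving away from $z$, vertices occur in the order $\lambda$, because initial segments are connected. So the member is a greedy ranking.

Fix a full $\sigma$ and a target $z\in\mathrm{Upd}(\sigma)$. We have $v\in X_{t-1}$ if and only if there is a *witness* $y\in O_t\cap X_t$ such that the path from $v$ to $y$ meets $O_t$ only in $y$. We claim that if $X_t$ is connected, then $X_{t-1}$ is connected and contains $X_t$. From any $v\in X_t$, walk inside $X_t$ toward a point of $O_t\cap X_t$. The first point of $O_t$ encountered is a witness, so $v\in X_{t-1}$. Moreover, the path from any vertex of $X_{t-1}$ to its witness lies in $X_{t-1}$ and ends in $X_t$. This proves the claim.

Thus $\{z\}=X_n\subseteq X_{n-1}\subseteq\cdots\subseteq X_0$ is a chain of subtrees. Choose $\lambda$ so that each of them is an initial segment, and let $h$ be the history selected by that member. Then $h_0\in X_0$. Suppose that $h_{t-1}\in X_{t-1}$, with witness $y$.

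If $O_t$ misses the path from $h_{t-1}$ to $z$, then $h_t$ is the $\lambda$-first element of $O_t$, which is in $X_t$. Otherwise, $h_t$ is the first point of $O_t$ on that path. If $h_t$ were outside the subtree $X_t$, which contains $z$, then it would lie on every path from $h_{t-1}$ into $X_t$. This contradicts the choice of $y$. So $h_t\in X_t$ in both cases. □

**Proof of Theorem 6.2:** Suppose first that no two atoms are independent. Each atom that is not constant on $W$ splits $W$ into two nonempty parts. Any two of these splits are *compatible*: one of the four intersections of their parts is empty.

We use Buneman's (1971) theorem. For any set of pairwise compatible splits of a finite set $W$, there is a tree and a map from $W$ to its vertices such that the edges correspond bijectively to the splits, each edge inducing its split when deleted.

Our tree has at most $d+1$ vertices. The map is injective, since any two states differ on some atom. Furthermore, $w\triangle u\subseteq w\triangle v$ holds if and only if no split separates $u$ from both $w$ and $v$. This holds if and only if $u$ lies on the path from $w$ to $v$. Thus $\diamond$ is the restriction of the path operator to $W$. Restricting the rankings of Lemma A.5 to $W^{n+1}$ gives $r(n)\le(d+1)!$.

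Now suppose that $p$ and $q$ are independent. Choose $u_0,u_1,u_2,u_3\in W$ on which $(p,q)$ takes the values $00,10,11,01$, respectively. The models of a 2-CNF formula are closed under atomwise majority: among three models of a two-literal clause, two satisfy the same literal. So $W$ contains
$$v_0=\mathrm{maj}(u_0,u_1,u_3),\qquad v_2=\mathrm{maj}(u_2,u_1,u_3),$$
$$v_1=\mathrm{maj}(u_1,v_0,v_2),\qquad v_3=\mathrm{maj}(u_3,v_0,v_2).$$

On an atom where $u_1$ and $u_3$ agree, or where $u_0$ and $u_2$ agree, all four states $v_i$ agree. On every other atom, each $v_i$ agrees with $u_i$, so $v_0$ differs from $v_2$ and $v_1$ differs from $v_3$. It follows that
$$S=v_0\triangle v_1=v_2\triangle v_3\quad\text{and}\quad T=v_1\triangle v_2=v_3\triangle v_0$$
are disjoint. They are nonempty, since $p\in S$ and $q\in T$. Hence $v_0,v_1,v_2,v_3$ is a square, and Theorem 4.3 applies. □

**Proof of Proposition 6.3:** Let $W=\{a,b,u,w\}$. Besides the required comparisons $v<_v v'$ for $v'\ne v$, include just one more, $b<_a u$.

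For the lower bound, let $m=\lfloor n/4\rfloor$. For each $j\in\{0,\dots,m\}$, put $f_i=a$ for $i\le j$ and $f_i=b$ for $i>j$. Let $\sigma_j$ consist of $\{w\}$, then the blocks
$$(\{a,b\},\ \{w,f_i\},\ \{u,f_{i+1}\},\ \{w,f_{i+1}\})\qquad(i=1,\dots,m),$$
and then copies of $\{w,b\}$ up to time $n$. The target is $w$.

From state $f_i$, the only trace through block $i$ is $f_i,f_i,f_{i+1},f_{i+1}$. The one possible change, from $a$ to $b$, is forced by $b<_a u$. These states therefore lead only to the final state $b$. The other states of the block form a trace $\bar f_i,w,u,w$ from $w$, where $\{\bar f_i\}=\{a,b\}\setminus\{f_i\}$. So each $\sigma_j$ has exactly one live history, which is a trace. These histories are distinct, and each lies in every $[\sigma_{j'}]$. By Lemma 4.2, $r(n)\ge m+1$.

For the upper bound, fix a full $\sigma$ and a target $z\in\mathrm{Upd}(\sigma)$. For $v\ne a$, the set $\{v\}\diamond O_t$ is $\{v\}$ if $v\in O_t$, and is $O_t$ otherwise. Hence $v\in X_t$ implies $v\in X_{t-1}$. So there is $\theta_v\in\{0,\dots,n+1\}$ such that $v\in X_t$ exactly when $t<\theta_v$.

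Take one member for each triple $(\theta_b,\theta_u,\theta_w)$. Let $\lambda_t$ list the states $v\ne a$ with $t<\theta_v$, then $a$, and then the rest. The member uses $\lambda_0$ at time 0. At time $t\ge1$, from a state $v\ne a$, it uses $\lambda_t$ with $v$ moved to the front. From $a$, it uses $(a,w,b,u)$ if $t<\theta_w$, and $(a,b,u,w)$ otherwise. This is a greedy ranking.

For the member with the correct triple, $X_t$ is an initial segment of $\lambda_t$, whether or not it contains $a$. So its history $h$ has $h_0\in X_0$. Suppose that $h_{t-1}\in X_{t-1}$, so that some $<_{h_{t-1}}$-minimal state of $O_t$ is in $X_t$. If there is only one minimal state, it is selected. If there are several and $h_{t-1}\ne a$, the $\lambda_t$-first state of $O_t$ is selected, and it is in $X_t$. If there are several and $h_{t-1}=a$, they are $w$ and one other state, and $w$ is selected exactly when $w\in X_t$. In every case $h_t\in X_t$. Thus $r(n)\le(n+2)^3$. □
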